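# Multiple Testing for High-Throughput Data with Unknown Interconnected Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal reason to model the community structure of high-throughput data is to improve feature selection. The communities are unknown in practice, may outnumber the subjects, and may be impossible to recover. We determine how much they can still help.

Consider $n\ge2$ normal observations of $p$ features, of which $s$ have nonzero means. The covariance matrix has a uniform-block structure with unknown partition and parameters. Every community has at least $p/K$ members, where $K\ge3$, and within-community correlations are at most $\rho$. Assume that $p/s\to\infty$ and $p/K\gg s\log(p/s)$. We prove that the minimax boundary for the sum of the false discovery and false negative rates is

$$
\theta^2=(n-1)\,\min\Big\{\frac1{1-\rho},\,K^{2/(n-1)}\Big\}\,\big\{(p/s)^{2/(n-1)}-1\big\},
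$$

where $\theta$ is the signal strength relative to the feature-specific noise. The boundary is sharp in the exponent of $p/s$ for every $n$, and sharp in its constant when $\log(p/s)=O(n)$. No separation between communities is required. The boundary is attained by an explicit randomized procedure that does not cluster the features, and whose false discovery rate has a finite-sample bound under every positive definite covariance matrix. The main tool is a pointwise form of the entropy power inequality.

## 1. Introduction

Omics and imaging studies test thousands of strongly dependent features on a modest number of subjects. Yang, Chen and Chen (2023) documented that this dependence is often organized into *interconnected communities*. They modeled it by a uniform-block covariance matrix and derived optimal closed-form estimators for a known partition. They named feature selection as a purpose of the model and reported simulations in which it increased sensitivity. They also noted that their procedure depends on a preliminary clustering.

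The potential gain is large. If the community of a feature were known, the variation that it shares with that community could be subtracted, leaving only feature-specific noise. However, recovering the partition requires well-separated communities (Bunea et al., 2020), and a feature assigned to the wrong community can look like a signal. In the present work, we ask how much of the gain survives when the partition is unknown and no separation is assumed.

Existing theory does not cover this question. For independent normal noise with known variances, the boundary for multiple testing is $\{2\log(p/s)\}^{1/2}$ (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). Hall and Jin (2010) showed that a known or well-estimated correlation matrix helps in detecting sparse signals. Kotekal and Gao (2023) found minimax detection rates for equicorrelated groups with known membership. For unknown dependence, the standard approach estimates and removes latent factors (Leek and Storey, 2008; Fan and Han, 2017; Wang et al., 2017). It needs fewer factors than subjects, whereas $K$ communities can generate $K$ factors, and $K$ may far exceed $n$.

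This paper makes three contributions for normal data. First, we give a selection procedure with a finite-sample bound on the false discovery rate (FDR) under arbitrary covariance. Second, we find the minimax boundary for every $n\ge2$, provided that the smallest community is much larger than $s\log(p/s)$. Some such condition is necessary: with unrestricted correlations, no signal strength suffices once communities may have only $s$ members. Third, we identify the critical correlation $1-K^{-2/(n-1)}$. Below it, no procedure has a better minimax boundary than ordinary $t$-statistics. Above it, further shared variation costs nothing.

Several ingredients come from earlier work. Exact inference from rotation invariance is due to Läuter (1996) and Langsrud (2005), among others. Learning unwanted variation from null features is the idea behind negative controls (Gagnon-Bartsch and Speed, 2012). We combine evidence by the e-BH rule of Wang and Ramdas (2022). Our density estimator adapts the doubling argument of Littlestone (1988) and is related to the update of Orseau, Lattimore and Legg (2017). Our Jacobian bound follows transport proofs of the Brunn–Minkowski and entropy power inequalities (Knothe, 1957; Barthe, 1999; Rioul, 2017). The new step turns that argument into a test. Its validity does not depend on the accuracy of an estimated density, and its power depends on the density only through its values at the noise of the tested feature.

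Section 2.1 defines the problem, Section 2.2 presents the procedure, and Section 2.3 gives the boundary. Section 3 evaluates the boundary numerically, and Section 4 is a discussion. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 *A Multiple Testing Model with the Uniform-Block Structure*

Let $X_1,\dots,X_n$ be independent $N(\mu,\Sigma)$ vectors in $\mathbb R^p$, where $\Sigma$ is positive definite and $n\ge2$. We test $\mu_j=0$ for $j=1,\dots,p$. Let $\mathcal S=\{j:\mu_j\ne0\}$ and $s=|\mathcal S|$. A possibly randomized procedure with rejection set $\mathcal R$ has

$$
\mathrm{FDR}=\mathrm E\,\frac{|\mathcal R\setminus\mathcal S|}{\max(|\mathcal R|,1)},\qquad
\mathrm{FNR}=\mathrm E\,\frac{|\mathcal S\setminus\mathcal R|}{\max(s,1)} .
$$

The matrix $\Sigma$ has the *uniform-block structure* if the features can be partitioned into communities of sizes $p_k$ so that its blocks are

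$$
\Sigma_{kk}=a_{kk}\mathbf I_{p_k}+b_{kk}\mathbf 1_{p_k\times p_k},\qquad
\Sigma_{kk'}=b_{kk'}\mathbf 1_{p_k\times p_{k'}}\quad(k\ne k').
$$

Here $a_{kk}$ is the feature-specific variance in community $k$, and $b_{kk}/(a_{kk}+b_{kk})$ is the within-community correlation.

For an integer $g$, a number $\rho\in[0,1]$ and a signal strength $\theta>0$, let $\mathcal M(\theta)$ consist of all pairs $(\mu,\Sigma)$ such that:

1. $\Sigma$ has the uniform-block structure, with every $p_k\ge g$ and every within-community correlation at most $\rho$;
2. $\mu$ has exactly $s$ nonzero entries, and $\sqrt n\,|\mu_j|\ge\theta\sqrt{a_{kk}}$ for every signal $j$ in community $k$.

The partition, the variances, the interconnections $b_{kk'}$ and the signal locations are otherwise arbitrary and unknown. The choice $\rho=1$ leaves the correlations unrestricted. The minimax risk is

$$
R^*(\theta)=\inf_{\mathcal R}\ \sup_{(\mu,\Sigma)\in\mathcal M(\theta)}(\mathrm{FDR}+\mathrm{FNR}).
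$$

Rejecting nothing has risk one. Throughout, we write

$$
m=n-1,\qquad \Lambda=\log(p/s),\qquad K=p/g,
$$

so that $K$ bounds the number of communities. All parameters may vary along the sequences in our limit statements.

### 2.2 *Feature Selection without Community Detection*

The procedure has three inputs: a level $\alpha\in(0,1)$ and integers $r$ and $N$ with $2\le r\le N\le p/2$. It computes an *e-value* for each feature, that is, a nonnegative statistic designed to have mean at most one under the null hypothesis.

**Step 1 (rotation).** Draw a uniformly distributed $n\times n$ orthogonal matrix $O$. Put $x_j=O(X_{1j},\dots,X_{nj})^\top$ and $u=O\mathbf 1_n/\sqrt n$. Then

$$
x_j=\sqrt n\,\mu_j\,u+\xi_j . \tag{1}
$$

Given $O$, the $n$ coordinates of $\xi=(\xi_1,\dots,\xi_p)$ are independent $N(0,\Sigma)$ vectors. Hence the known direction $u$ is uniform on the unit sphere and independent of $\xi$.

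**Step 2 (reference density).** Sample features $I_1,\dots,I_{2N}$ uniformly without replacement. For each of the $M=\binom Nr$ subsets $S\subset\{I_1,\dots,I_N\}$ of size $r$, let $\phi_S$ be the $N(\bar x_S,\sigma_S^2\mathbf I_n)$ density, where

$$
\bar x_S=\frac1r\sum_{l\in S}x_l,\qquad
\sigma_S^2=\frac1{n(r-1)}\sum_{l\in S}\|x_l-\bar x_S\|^2 .
$$

Start from $w_{S,0}=1/M$, and write $f_i=\sum_Sw_{S,i}\phi_S$. For $i=1,\dots,N$, update

$$
w_{S,i}=w_{S,i-1}\left[1+\min\left\{1,\frac{\phi_S(x_{I_{N+i}})}{f_{i-1}(x_{I_{N+i}})}\right\}\right]. \tag{2}
$$

Let $f=Z^{-1}\sum_{i=1}^Ni^{-2}f_i$, where $Z$ makes $f$ a probability density.

**Step 3 (e-values).** Let $T:\mathbb R^n\to\mathbb R^n$ be the Rosenblatt (1952) transform that sends $f$ to the standard normal law:

$$
T_i(z)=\Phi^{-1}\{F_i(z_i\mid z_1,\dots,z_{i-1})\},
$$

where the $F_i$ are the conditional distribution functions of $f$. They have closed forms because $f$ is a finite normal mixture. Let $h(y)=\{\pi(1+y^2)\}^{-1}$. For $\lambda,d>0$ and $x\in\mathbb R^n$, define

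$$
J_\lambda(z)=\prod_{i=1}^n\{1+\lambda\,\partial_iT_i(z)\},\qquad V_t=tu-\lambda T(x-tu),
$$

$$
e(x,u;\lambda,d)=\frac12\int_{-\infty}^{\infty}h\Big(\log\frac{\|V_t\|}{d}\Big)\Big(\frac{|t|}{\|V_t\|}\Big)^{n}J_\lambda(x-tu)\,\frac{dt}{|t|}. \tag{3}
$$

Let $d_j$ be the minimum of $\|x_j-x_l\|/\sqrt n$ over sampled features $l\ne j$. Put $P_j=(1-\langle x_j,u\rangle^2/\|x_j\|^2)^{m/2}$, which is a function of the ordinary $t$-statistic. Define

$$
E_j^{(1)}=\int_{-\infty}^{\infty} e(x_j,u;d_je^y/n,d_j)\,h(y)\,dy,\qquad
E_j^{(0)}=\frac{2}{P_j(2-\log P_j)^2},\qquad
E_j=\frac{E_j^{(0)}+E_j^{(1)}}2 .
$$

The statistic $E_j^{(0)}$ is a calibrated p-value in the sense of Vovk and Wang (2021).

**Step 4 (selection).** Let $\hat k$ be the largest $k\ge1$ for which at least $k$ features have $E_j\ge p/(\alpha k)$. Reject the features with $E_j\ge p/(\alpha\hat k)$. If there is no such $k$, reject nothing.

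The procedure involves no optimization. Each e-value requires a two-dimensional integral of a closed-form function. The following lemma explains the form of (3).

**Lemma.** *Let $f$ be any finite mixture of nondegenerate normal densities on $\mathbb R^n$.*

*(1) For all $x$, $\lambda$ and $d$, the mean of $e(x,u;\lambda,d)$ over a uniform unit vector $u$ is one.*

*(2) If $f(z)\ge(2\pi e\kappa)^{-n/2}$ and $\lambda=q\sqrt\kappa$ for some $\kappa,q>0$, then*

$$
J_\lambda(z)\ge\big\{(1+q)\,(1+q\|T(z)\|^2/n)\big\}^{n/2}.
$$

To see the role of part (2), take $t=\sqrt n\mu_j$, so that $x_j-tu=\xi_j$, and take $q=t^2/(n\kappa)$. The direction $u$ is independent of $T(\xi_j)$ and thus nearly orthogonal to it. Therefore $\|V_t\|^2\approx t^2(1+q\|T(\xi_j)\|^2/n)$. The term involving $T$ cancels in (3), leaving $(1+q)^{n/2}$. The entropy power inequality gives this gain on average when the noise has density $f$. Here it is available at each point where $f$ is large, whether or not $f$ is the true density.

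**Theorem 1 (Finite-sample FDR bound under arbitrary covariance).** *For every $n\ge2$, every $\mu$ and every positive definite $\Sigma$, the procedure satisfies*

$$
\mathrm{FDR}\le\alpha+2Ns/p .
$$

An upper bound on $s$ therefore suffices to control the FDR at any prescribed level for which an admissible $N$ exists. The next result requires a community only around the feature being tested.

**Theorem 2 (Evidence for a single feature).** *Fix $r\ge2$, and suppose that $p/s\to\infty$, $Ns/p\to0$ and $N/(K\Lambda)\to\infty$. Let a signal $j$ belong to a set $\mathcal C$ of at least $p/K$ features such that permuting $\mathcal C$ leaves $\Sigma$ unchanged. The matrix $\Sigma$ is otherwise arbitrary. Put $\sigma^2=\operatorname{var}(X_{1j}-X_{1j'})/2$ for $j'\in\mathcal C\setminus\{j\}$, and*

$$
G_j=\frac m2\log\left[1+\frac{n\mu_j^2}{m\min\{\operatorname{var}(X_{1j}),\ \sigma^2K^{2/m}\}}\right].
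$$

*If $G_j\ge\Lambda$, then $\log E_j\ge\{e^{-1/r}-o_P(1)\}G_j$.*

In the uniform-block model, $\sigma^2=a_{kk}$. The effective variance is thus at most $a_{kk}K^{2/m}$, however large $b_{kk}$ may be.

### 2.3 *The Minimax Boundary*

For $c>0$, define

$$
\nu=\min\Big\{\frac1{1-\rho},\,K^{2/m}\Big\},\qquad
\theta_c^2=m\nu\big\{(p/s)^{2c/m}-1\big\},
$$

with $1/0=\infty$. Equivalently, $(m/2)\log\{1+\theta_c^2/(m\nu)\}=c\Lambda$.

**Theorem 3 (Minimax boundary with unknown communities).** *Let $p/s\to\infty$, let $n\ge2$ and $\rho\in[0,1]$ vary arbitrarily, and fix $\varepsilon\in(0,1)$.*

*(1) If $g/(s\Lambda)\to\infty$, then $R^*(\theta_{1+\varepsilon})\to0$. The procedure of Section 2.2 attains this whenever $r$ is fixed with $e^{1/r}<1+\varepsilon$, and*

$$
Ns/p\to0,\qquad N/(K\Lambda)\to\infty,\qquad \alpha\to0,\qquad \log(1/\alpha)=o(\Lambda).
$$

*(2) If $s\le g\le p/3$, then $R^*(\theta_{1-\varepsilon})\to1$.*

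*(3) If $g\le s$ and $\rho=1$, then $R^*(\theta)\to1$ for every sequence $\theta$.*

A suitable $N$ exists in part (1) because $p/(sK\Lambda)=g/(s\Lambda)\to\infty$. When $\Lambda=O(n)$, we have $\theta_{1\pm\varepsilon}=\{1+O(\varepsilon)\}\theta_1$, so the boundary $\theta_1$ is sharp in its constant. When $n=o(\Lambda)$, it is sharp in the exponent of $p/s$. For $\rho=1$, part (3) shows that the size condition in part (1) is necessary up to its logarithmic factor.

**Corollary.** *Suppose that $p/s\to\infty$, $g\le p/3$ and $g/(s\Lambda)\to\infty$.*

*(1) If $n/\Lambda\to\infty$, then $\theta_1\sim(2\Lambda)^{1/2}$ for all $K$ and $\rho$.*

*(2) If $\rho\le1-K^{-2/m}$, then Step 4 applied to the $t$-based statistics $E_j^{(0)}$ alone attains the boundary.*

*(3) If $n$ is fixed and $\rho=1$, then $\theta_1\sim\sqrt m\,(Kp/s)^{1/m}$.*

In case (1), the boundary equals that for independent noise with known variances $a_{kk}$. A sample size only slightly larger than $\log(p/s)$ thus yields the full benefit of the communities, even if their number is a power of $p$. In case (3), not knowing the partition has the same effect on the boundary as multiplying the number of $t$-tests by $K$.

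## 3. Numerical Illustration

Table 1 evaluates the two quantities that govern Theorem 3. The entries are values of the formulas, not simulation results.

**Table 1.** Maximal variance inflation $K^{2/(n-1)}$, with the critical correlation $1-K^{-2/(n-1)}$ in parentheses.

| | $n=5$ | $n=11$ | $n=21$ | $n=101$ |
|---|---|---|---|---|
| $K=10$ | 3.16 (0.68) | 1.58 (0.37) | 1.26 (0.21) | 1.05 (0.05) |
| $K=100$ | 10.0 (0.90) | 2.51 (0.60) | 1.58 (0.37) | 1.10 (0.09) |
| $K=1000$ | 31.6 (0.97) | 3.98 (0.75) | 2.00 (0.50) | 1.15 (0.13) |

For example, take $21$ subjects, $1000$ equally sized communities and within-community correlation $0.9$. A $t$-statistic faces ten times the feature-specific variance. The minimax boundary corresponds to twice that variance.

## 4. Discussion

We have determined the minimax value of unknown interconnected communities for sparse feature selection with normal data and sufficiently large communities. The number of communities enters only through $K^{2/(n-1)}$, and neither the partition nor the covariance matrix needs to be estimated. The results apply equally to a contrast in a normal linear model, such as a case–control comparison. One uses the standardized contrast and $m$ orthonormal residual contrasts as the coordinates in (1), where $m$ is the residual degrees of freedom.

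There are three limitations. The FDR bound relies on rotation invariance across subjects, which normality provides. The power analysis is asymptotic and loses lower-order factors that may matter in samples of practical size. Finally, the reference sample must be free of signals with high probability. Theorem 3(3) shows that a restriction of this kind is unavoidable when signal locations are arbitrary. We do not know whether the same boundary holds for $s\gg g$ when the signals are spread evenly over the communities.

## Supplementary Material

### A. PROOFS

#### A.1 Proof of the Lemma

The map $T$ is smooth and triangular, with $\partial_iT_i>0$. Differentiating $\Phi(T_i)=F_i$ and multiplying over $i$ gives

$$
\prod_{i=1}^n\partial_iT_i(z)=f(z)\,(2\pi)^{n/2}\exp\{\|T(z)\|^2/2\}. \tag{4}
$$

*Part (1).* The map $v\mapsto V(v)=v-\lambda T(x-v)$ is triangular, and its diagonal derivatives are at least one. It is therefore a bijection of $\mathbb R^n$, with Jacobian $J_\lambda(x-v)$.

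Let $\omega_n$ be the surface area of the unit sphere. By polar coordinates,

$$
\psi(v)=\frac{h\{\log(\|v\|/d)\}}{\omega_n\|v\|^n}
$$

is a probability density. Hence so is $Q(v)=\psi\{V(v)\}J_\lambda(x-v)$. Expression (3) equals $(\omega_n/2)\int_{\mathbb R}Q(tu)|t|^{n-1}dt$, whose mean over $u$ is $\int Q=1$.

*Part (2).* Put $\tau=\|T(z)\|^2/n$. By (4), the geometric mean of the $\partial_iT_i(z)$ is at least $\kappa^{-1/2}e^{(\tau-1)/2}$. Convexity of $y\mapsto\log(1+e^y)$ gives the first inequality in

$$
J_\lambda(z)^{1/n}\ \ge\ 1+qe^{(\tau-1)/2}\ \ge\ 1+q\,\frac{1+\tau}2\ \ge\ \{(1+q)(1+q\tau)\}^{1/2}.
$$

The second uses $e^y\ge1+y$, and the third is the arithmetic–geometric mean inequality. ∎

#### A.2 Proof of Theorem 1

The sample contains a signal with probability at most $2Ns/p$. Condition on sampled indices that contain no signal, and let $j$ be null. Then $x_j$, $f$ and $d_j$ are functions of $\xi$, so they are independent of $u$. Part (1) of the Lemma gives $\mathrm E\,E_j^{(1)}=1$.

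The variable $P_j^{2/m}$ has the $\mathrm{Beta}(m/2,1/2)$ law, which is stochastically larger than $\mathrm{Beta}(m/2,1)$. Thus $\Pr(P_j\le t)\le t$. The function $2/\{t(2-\log t)^2\}$ is decreasing on $(0,1]$ and integrates to one, so $\mathrm E\,E_j^{(0)}\le1$.

If anything is rejected, then $|\mathcal R|\ge\hat k$, and each rejected feature satisfies $1/\hat k\le\alpha E_j/p$. As in Wang and Ramdas (2022),

$$
\frac{|\mathcal R\setminus\mathcal S|}{\max(|\mathcal R|,1)}\le\frac\alpha p\sum_{j\notin\mathcal S}E_j .
$$

The conditional expectation of the right side is at most $\alpha$. ∎

#### A.3 Proof of Theorem 2

Put $\ell=\log\Lambda$ and $\eta=\Lambda^{-1/2}$. The assumptions imply that $N\to\infty$ and, eventually, $\log K\le\log N\le\Lambda$. Replacing $u$ by $-u$ does not change the e-values, so we may assume $t_0=\sqrt n\mu_j>0$. Write $\vartheta=t_0/\sigma$. Constants may depend on $r$, and "with high probability" means with probability tending to one.

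We will use the following inequality. If $G=(m/2)\log(1+y)$ and $\delta\ge0$, then

$$
(m/2)\log(1+e^{-\delta}y)\ge G-\delta\min(G,m/2). \tag{5}
$$

**Step 1: the $t$-statistic.** Suppose that the minimum in $G_j$ is $v=\operatorname{var}(X_{1j})$. Since $t_0^2/v\ge2G_j\to\infty$,

$$
-\log P_j=\frac m2\log\Big[1+\frac{t_0^2}{mv}\exp\{o_P(1)+O_P(m^{-1/2})\}\Big].
$$

By (5), this is at least $G_j-o_P(G_j)-O_P(G_j^{1/2})$. Hence $\log E_j^{(0)}\ge\{1-o_P(1)\}G_j$, which settles this case.

From now on, we assume that

$$
G=G_j=\frac m2\log\Big(1+\frac{\vartheta^2}{mK^{2/m}}\Big)\ge\Lambda .
$$

In particular, $\vartheta^2\ge2\Lambda$. We let $f_i$, $f$ and $T$ denote the objects obtained by running the procedure on the noise vectors $\xi_l$. They equal the actual objects when the sample has no signal, which holds with high probability.

**Step 2: the reference density is large at $\xi_j$.** The number of members of $\mathcal C$ among $I_1,\dots,I_N$ is hypergeometric, with mean at least $N/K\to\infty$. With high probability there are at least $r$ of them. Let $S_*$ consist of the first $r$.

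Update (2) never decreases a weight, and it increases the total weight by at most one. So $\sum_Sw_{S,i}\le1+i$, and $Z\le2(1+\log N)$. The weight of $S_*$ doubles whenever $f_{i-1}\le\phi_{S_*}$ at the current point. It can double at most $D=\log_2\{M(N+1)\}=O(\Lambda)$ times.

Consider the events

$$
B_i=\big\{S_*\text{ exists},\ \ j\notin\{I_1,\dots,I_{N+i}\},\ \ f_i(\xi_j)\le\phi_{S_*}(\xi_j)\big\}.
$$

They decrease with $i$. Given $B_i$, the next sampled feature is $j$ with probability at least $1/p$, and then the weight of $S_*$ doubles. By permutation invariance, the corresponding event has the same probability for every member of $\mathcal C$. Summing over these members and over $0\le i<i_0$ gives

$$
i_0\Pr(B_{i_0})/K\le D .
$$

Take $i_0=\lfloor\min(N/2,K\Lambda^2)\rfloor$. Then $\Pr(B_{i_0})\to0$. Keeping only the terms $i_0\le i\le2i_0$ in $f$, we obtain with high probability

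$$
f(\xi_j)\ge\frac{f_{i_0}(\xi_j)}{4i_0Z}\ge\frac{\phi_{S_*}(\xi_j)}{16K\Lambda^3}.
$$

Contrasts within $\mathcal C$ have the same law as for independent $N(0,\sigma^2\mathbf I_n)$ vectors. Given a sample that excludes $j$, it follows that

$$
\xi_j-\bar\xi_{S_*}\sim N\{0,\sigma^2(1+1/r)\mathbf I_n\},\qquad
n(r-1)\sigma_{S_*}^2/\sigma^2\sim\chi^2_{n(r-1)} .
$$

Therefore $-\log\phi_{S_*}(\xi_j)=(n/2)\{\log(2\pi e\sigma^2)+1/r\}+O_P(\sqrt n)$. For a suitable constant $C$, with high probability,

$$
f(\xi_j)\ge(2\pi e\kappa)^{-n/2},\qquad
\kappa=\sigma^2K^{2/n}\exp\big(1/r+C\ell/\sqrt n\big). \tag{6}
$$

**Step 3: an interval of good values of $t$.** Fix $j'\in\mathcal C\setminus\{j\}$. With high probability neither $j$ nor $j'$ is sampled, and we condition on this event. By permutation invariance, $\xi_j-\xi_{j'}$ is uncorrelated with $\xi_j+\xi_{j'}$ and with every other $\xi_l$. It is therefore independent of them. Given those vectors, the sampled indices and $u$, the vector $\xi_j$ is normal with covariance $(\sigma^2/2)\mathbf I_n$. Its conditional density is at most $(\pi\sigma^2)^{-n/2}$.

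Call a point $z$ *good* if

$$
f(z)\ge(2\pi e\kappa)^{-n/2},\qquad
|\langle u,T(z)\rangle|\le\ell\,\|T(z)\|/\sqrt n,\qquad
\|T(z)\|^2\le n\Lambda^2 .
$$

The point $\xi_j$ is good with high probability. The first condition is (6). The second fails with probability at most $\ell^{-2}$, because $u$ is independent of $T(\xi_j)$. Since $T$ sends $f$ to the standard normal law, the probability that the first condition holds and the third fails is at most

$$
\Big(\frac{2e\kappa}{\sigma^2}\Big)^{n/2}\Pr(\chi_n^2>n\Lambda^2)\le\exp\{O(n\Lambda)-n\Lambda^2/4\}\to0 .
$$

For $t\in[t_0,t_0+\eta\sigma]$, we have $x_j-tu=\xi_j-(t-t_0)u$. Its conditional law is within total variation distance $\eta$ of that of $\xi_j$. So $x_j-tu$ is good with high probability, uniformly in such $t$. By Markov's inequality, with high probability it is good for a set of $t$ of length at least $\eta\sigma/2$.

We also need to locate $d_j$. A ball of radius $\sigma\sqrt n/N$ has volume at most $(2\pi e\sigma^2/N^2)^{n/2}$. The density bound gives

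$$
\Pr(d_j<\sigma/N)\le2N(2e/N^2)^{n/2}+o(1)\to0 .
$$

Comparison with a member of $S_*$ gives $d_j\le\sigma(\vartheta+\ell)$ with high probability. Thus, with high probability,

$$
|\log(d_j/\sigma)|=O(\Lambda+\log\vartheta). \tag{7}
$$

**Step 4: a lower bound for the integral.** Put $q_*=t_0^2/\{(1+\eta)n\kappa\}$, and take $\lambda=q\sqrt\kappa$ with $q\in[e^{-\eta}q_*,q_*]$. Let $t\in[t_0,t_0+\eta\sigma]$ be such that $z=x_j-tu$ is good, and write $\tau=\|T(z)\|^2/n$. Then

$$
\begin{aligned}
\|V_t\|^2&\le t^2+2\lambda t\ell\sqrt\tau+\lambda^2n\tau
\le t^2\Big(1+\frac{\ell^2}{\eta n}\Big)+(1+\eta)\lambda^2n\tau\\
&\le t^2\Big(1+\frac{\ell^2}{\eta n}\Big)(1+q\tau)=:R^2 .
\end{aligned}
$$

The last inequality uses $(1+\eta)\lambda^2n\le t^2q$. Part (2) of the Lemma now gives

$$
(t/R)^nJ_\lambda(z)\ge(1+q)^{n/2}\exp\{-\ell^2/(2\eta)\}.
$$

Since $|h'/h|\le1$, the function $v\mapsto v^{-n}h\{\log(v/d_j)\}$ is decreasing. We may therefore replace $\|V_t\|$ by $R$ in (3) to obtain a lower bound.

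By (6), (7) and $\tau\le\Lambda^2$, both $|\log(R/d_j)|$ and $|\log(n\lambda/d_j)|$ are $O(\Lambda+\log\vartheta)$. Each of the two factors $h$ in $E_j^{(1)}$ is thus at least a constant times $(\Lambda+\log\vartheta)^{-2}$. The permitted values of $y=\log(n\lambda/d_j)$ form an interval of length $\eta$. The good values of $t$ have $dt/t$-measure at least $\eta/(4\vartheta)$. As $\ell^2/\eta=o(\Lambda)$, with high probability

$$
\log E_j^{(1)}\ge\frac n2\log\Big(1+\frac{e^{-\delta}\vartheta^2}{nK^{2/n}}\Big)-\log\vartheta-4\log(\Lambda+\log\vartheta)-o(\Lambda), \tag{8}
$$

where $\delta=1/r+2\eta+C\ell/\sqrt n$.

**Step 5: comparison with $G$.** Put $\zeta=\vartheta^2/(mK^{2/m})$. The inequality $\log(1+\zeta)\ge\zeta/(1+\zeta)$ gives $m\zeta\le2Ge^{2G/m}$. Since $\log K\le G$,

$$
\log\vartheta\le2G/m+\tfrac12\log(2G). \tag{9}
$$

In particular, the last two terms of (8) are $o(G)$.

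Suppose that $n\ge\sqrt\Lambda$. Then $\delta=1/r+o(1)$, and (9) gives $\log\vartheta=o(G)$. The first term of (8) is at least $e^{-\delta}G$. This follows from concavity of the logarithm, from $K^{2/n}\le K^{2/m}$, and from the monotonicity of $n\log(1+c/n)$ in $n$.

Suppose instead that $n<\sqrt\Lambda$. Then $\zeta\to\infty$. Using $\log(1+x)\ge\log x$, the first two terms of (8) sum to at least

$$
m\log\vartheta-\log K-\frac n2(\log n+\delta)=\frac m2\log\zeta-o(\Lambda)=G-o(\Lambda).
$$

In both cases, $\log E_j^{(1)}\ge\{e^{-1/r}-o(1)\}G$ with high probability. ∎

#### A.4 Proof of Theorem 3

*Part (1).* Theorem 1 gives $\mathrm{FDR}\to0$ uniformly. For every pair in $\mathcal M(\theta_{1+\varepsilon})$, each signal has $G_j\ge(1+\varepsilon)\Lambda$. Theorem 2 holds along arbitrary sequences of parameters and signals, and hence uniformly. Because $e^{-1/r}(1+\varepsilon)>1$, it gives $\Pr\{E_j<2p/(\alpha s)\}\to0$ uniformly over signals.

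The fraction of signals below this level therefore tends to zero in probability. When that fraction is at most one half, $\hat k\ge s/2$ and all the other signals are rejected. So $\mathrm{FNR}\to0$ uniformly.

*Part (2).* We construct a prior on $\mathcal M(\theta)$, with $\theta=\theta_{1-\varepsilon}$, under which many null features are indistinguishable from the signals. Put

$$
G=(1-\varepsilon)\Lambda,\quad \eta=\Lambda^{-1/2},\quad v=\nu+\theta^2/m,\quad
H=\frac{\theta^2}{2v}=\frac m2\big(1-e^{-2G/m}\big).
$$

Eventually $1/4\le H\le G$. Also $\log K\le\Lambda$, since $g\ge s$.

**Step 1: the prior.** Let $K_0=\lfloor K/3\rfloor$, so that $K_0\ge K/6$. Form $K_0$ small communities, each with $g$ null features and with $a_{kk}=1$ and $b_{kk}=\nu-1$. Add each of the $s$ signals to a uniformly chosen small community, with $\sqrt n\mu_j$ uniform on $[\theta,(1+\eta)\theta]$, all independently.

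The remaining features number at least $p/3\ge g$. They form one large null community with $a_{kk}=v$ and $b_{kk}=0$. Set all interconnections to zero, and permute the feature labels uniformly at random. Every resulting pair belongs to $\mathcal M(\theta)$, because $1-1/\nu\le\rho$.

Express the $n$ observations of a feature as $(y,w)\in\mathbb R\times\mathbb R^m$, in an orthonormal basis whose first vector is $\mathbf 1_n/\sqrt n$. Represent the shared part of small community $k$ by $(Y_k,W_k)\sim N\{0,(\nu-1)\mathbf I_n\}$. Write $\varphi_c$ for the $N(0,c\mathbf I_m)$ density. Given the shared parts, the signals are independent with a common density $\pi_1$ that satisfies

$$
\pi_1(y,w)\le\frac1{\eta\theta K_0}\sum_{k=1}^{K_0}\varphi_1(w-W_k).
$$

The members of the large community are independent with the $N(0,v\mathbf I_n)$ density $\pi_0$.

**Step 2: the likelihood ratio at a signal.** Consider a signal in community $k$, so that $w=W_k+\epsilon$ with $\epsilon\sim N(0,\mathbf I_m)$. Given $w$, the sum $K_0^{-1}\sum_{k'\ne k}\varphi_1(w-W_{k'})$ has mean at most $\varphi_\nu(w)$. Since $\nu^{m/2}\le K$, the remaining term satisfies

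$$
K_0^{-1}\varphi_1(\epsilon)\le6\,\varphi_\nu(w)\exp\{(\|w\|^2/\nu-\|\epsilon\|^2)/2\}.
$$

The difference $\|w\|^2/\nu-\|\epsilon\|^2$ has mean zero and variance $4m(1-1/\nu)\le8\log K$. Hence

$$
\log\frac{\pi_1(y,w)}{\pi_0(y,w)}\le\log\frac{\varphi_\nu(w)}{\varphi_v(w)}+\frac{y^2}{2v}+\log\frac{\sqrt{2\pi v}}{\eta\theta}+O_P(\sqrt\Lambda).
$$

The first term equals $G-H\|w\|^2/(m\nu)$. Since $H\le\min(G,m/2)$, this is $G-H+O_P(\sqrt\Lambda)$. The second term is at most $(1+\eta)^2H+O_P(\sqrt\Lambda)=H+O_P(\sqrt\Lambda)$. The third is at most $O(\log\Lambda)$, because $H\ge1/4$. The log-likelihood ratio is therefore at most $(1-\varepsilon)\Lambda+O_P(\sqrt\Lambda)$.

Put $\gamma=(s/p)^{1-\varepsilon/2}$ and $\mathcal D=\{\gamma\pi_1\le\pi_0\}$. We have shown that $\pi_1(\mathcal D)\to1$ in probability.

**Step 3: decoys.** Condition on the shared parts. Since $\pi_0\ge\gamma\pi_1\mathbf 1_{\mathcal D}$, a member of the large community can be generated as follows. With probability $\gamma\pi_1(\mathcal D)$, draw it from $\pi_1(\cdot\mid\mathcal D)$ and call it a *decoy*. Otherwise draw it from the normalized remainder of $\pi_0$.

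The number of decoys is binomial, with mean at least $s(p/s)^{\varepsilon/2}\pi_1(\mathcal D)/3$. With high probability it exceeds $L^2s$, where $L=(p/s)^{\varepsilon/8}\to\infty$.

Let the *pool* consist of the decoys and the $s'$ signals that fall in $\mathcal D$. Then $\mathrm E(s-s')/s\to0$. Condition on the data, the shared parts, the pool, $s'$ and any randomization in the procedure. All pool members were drawn from the same law and then randomly labeled. So the signals in the pool form a uniformly distributed subset of size $s'$.

If $|\mathcal R|\ge Ls$, the false discovery proportion is at least $1-1/L$. If $|\mathcal R|<Ls$ and the pool has more than $L^2s$ members, the conditional expected number of true discoveries is at most $(s-s')+s/L$. The Bayes risk of every procedure is thus at least $1-o(1)$, uniformly over procedures.

*Part (3).* Let $L=\lfloor p/s\rfloor$. Take $L-1$ communities of size $s$ and one community containing the remaining features. Set $a_{kk}=1$ and $b_{kk}=b$, with no interconnections. Choose one of the first $L-1$ communities uniformly, and give all its members mean $\theta/\sqrt n$.

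Each of these laws has Kullback–Leibler divergence at most $\theta^2/(2b)$ from the law with $\mu=0$. As $b\to\infty$, the Bayes risk therefore tends to the Bayes risk for rejection sets that are independent of the chosen community. For such a set, $|\mathcal R|\ge s\sqrt L$ forces a false discovery proportion of at least $1-L^{-1/2}$. Otherwise the expected fraction of signals found is at most $\sqrt L/(L-1)$. Since $L\to\infty$, the claim follows. ∎

#### A.5 Proof of the Corollary

If $n/\Lambda\to\infty$, then $1\le\nu\le e^{2\Lambda/m}\to1$ and $m(e^{2\Lambda/m}-1)\sim2\Lambda$, which gives (1).

Under the condition in (2), $\nu=1/(1-\rho)$, so $\operatorname{var}(X_{1j})\le\nu a_{kk}$. Step 1 of Section A.3 uses only the marginal law of a feature. It gives $\log E_j^{(0)}\ge\{1-o_P(1)\}(1+\varepsilon)\Lambda$ for every signal in $\mathcal M(\theta_{1+\varepsilon})$. The proofs of Theorems 1 and 3(1) then apply to $E_j^{(0)}$.

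Statement (3) follows from the formula for $\theta_1$. ∎

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Annals of Statistics* **52**.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electronic Journal of Statistics* **11**.

Barthe, F. (1999). Restricted Prékopa–Leindler inequality. *Pacific Journal of Mathematics* **189**.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics* **48**.

Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *Journal of the Royal Statistical Society, Series B* **79**.

Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* **13**.

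Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics* **38**.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Mathematical Journal* **4**.

Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. *Information and Inference* **12**.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* **15**.

Läuter, J. (1996). Exact t and F tests for analyzing studies with multiple endpoints. *Biometrics* **52**.

Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. *Proceedings of the National Academy of Sciences* **105**.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2**.

Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *Proceedings of Algorithmic Learning Theory*.

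Rioul, O. (2017). Yet another proof of the entropy power inequality. *IEEE Transactions on Information Theory* **63**.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* **23**.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics* **49**.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics* **45**.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society, Series B* **84**.

Yang, Y., Chen, C. and Chen, S. (2023). Covariance matrix estimation for high-throughput biomedical data with interconnected communities. arXiv:2302.01861.
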